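# Existence and Bounded Switching in Linear-Quadratic Optimal Control with One Complementarity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often the active index sets change along a minimizer of an optimal control problem with equilibrium constraints. We treat linear-quadratic problems with one complementarity pair, constant leading coefficients and analytic lower-order terms. We assume the MPEC LICQ and strict convexity of the cost in the control on each branch. The leading coefficients determine an order $q$ and a number $\kappa$. For every choice of lower-order terms, the number of switches of $W^{1,1}$ local minimizers is bounded uniformly over subintervals and endpoint data if and only if $\kappa<0$ or $q=1$. Every instance with a bounded minimizing sequence has an optimal control if and only if $\kappa\le0$. For $\kappa<0$, the first-order conditions allow arbitrarily many switches, and the bound comes from the second variation.

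**Key Words.** Optimal control problem with equilibrium constraints, linear complementarity system, Zeno behavior, existence without convexity, generalized Legendre–Clebsch condition.

**Mathematics Subject Classification.** 49J15, 49K15, 49N10, 90C33.

## 1 Introduction

Fix a horizon $T>0$ and an interval $[t_0,t_1]\subseteq[0,T]$. Guo and Ye [7] introduced the optimal control problem with equilibrium constraints (OCPEC). We consider it in the form

$$
\begin{aligned}
\min\quad&\int_{t_0}^{t_1}F(t,x,u)\,dt+f(x(t_0),x(t_1))\\
\text{s.t.}\quad&\dot x=\phi(t,x,u),\qquad 0\le G(t,x,u)\perp H(t,x,u)\ge0\quad\text{a.e.},\\
&(x(t_0),x(t_1))\in E,
\end{aligned}
$$

where $x(t)\in\mathbb R^n$, $u\in L^2([t_0,t_1];\mathbb R^m)$, $f$ is continuous and $E$ is closed. The following assumption is in force throughout.

**Assumption 1.1.** (i) $G$ and $H$ are scalar. Each of $\phi,G,H$ is a constant linear map of $(x,u)$ plus a function of $t$ analytic on $[0,T]$. The function $F$ is a constant quadratic form in $(x,u)$ plus a linear form with coefficients analytic on $[0,T]$.

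(ii) $\nabla_uG$ and $\nabla_uH$ are linearly independent (the MPEC LICQ). The matrix $\nabla^2_{uu}F$ is positive definite on $(\nabla_uG)^\perp$ and on $(\nabla_uH)^\perp$.

The constant linear maps and the quadratic form make up the *principal part*. The analytic functions are the *lower-order terms*. A local minimizer always means a $W^{1,1}$ local minimizer, that is, one of radius $+\infty$ in the sense of [7].

At almost every time, an admissible pair is in one of three *modes*:
$$G>0=H,\qquad G=0<H,\qquad G=H=0.$$
A *switching time* is a point of $(t_0,t_1)$ with no neighborhood on which a single mode holds almost everywhere.

The stationarity conditions of [7] are expressed through these modes, which are only known to be measurable in time. Guo and Ye observe that the finite-dimensional device of splitting the feasible set into finitely many pieces is unavailable. It is natural to ask whether it becomes available for minimizers: *is the number of their switching times bounded independently of the endpoint data?* If so, all minimizers follow finitely many mode sequences. The answer turns out to be tied to the existence of optimal controls, which [7] leaves open.

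Known results do not settle the question. Shen and Pang [12] and Shen [11] exclude Zeno behavior for linear complementarity systems with Lipschitz right-hand sides. The optimality system of the linear-quadratic OCPEC, studied by Vieira, Brogliato and Prieur [15], is discontinuous, because the control jumps between branches. Discontinuous piecewise affine systems need further hypotheses to be Zeno-free [14], and optimal controls can chatter [16].

For control-affine systems, Sussmann [13] bounds the number of switches under a Lie bracket condition. Agrachev and Gamkrelidze [1] introduced the use of the index of the second variation for this purpose, an idea that we borrow. It has been developed mainly in low dimensions [3]. In arbitrary dimension, Boarotto and Sigalotti [4] obtain generic regularity that still permits iterated accumulations of switches. Second-order conditions for extremals already assumed to be piecewise regular appear in [2].

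Existence without convexity is classical when the cost is linear or concave in the state [10, 5]. The idea of proving existence by excluding singular relaxed solutions goes back to Gabasov and Mordukhovich; see [9].

We attach to the principal part an order $q$ and a number $\kappa$, both computable by linear algebra, and prove the following classification under Assumption 1.1.

| Principal part | Existence, given a bounded minimizing sequence | Uniform bound on the switches of local minimizers |
|---|---|---|
| $\kappa<0$, any $q$ | always | always |
| $\kappa=0$ | always | fails for some data |
| $\kappa>0$, $q=1$ | fails for some data | always |
| $\kappa>0$, $q\ge2$ | fails for some data | fails for some data |

The first row is the main difficulty. It holds in every dimension and at every order, without controllability, normality or strict complementarity assumptions. We make no claim about several complementarity pairs.

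Section 2 defines $q$ and $\kappa$ and develops the tools. Section 3 proves the classification, and Section 4 works out an example.

## 2 Preliminaries and preliminary results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. The constants $C$, and those implicit in $O(\cdot)$, depend only on the principal part and the lower-order terms unless a particular trajectory is being constructed.

### 2.1 A normal form and two invariants

Take $v=G$, $w=H$ and $m-2$ further linear functions $y$ of $u$ as new controls, and complete the square in $y$. By Assumption 1.1(ii), the remaining coefficients of $v^2$ and $w^2$ are positive. We rescale $v$ and $w$ to make both equal to $1/2$. Since $vw=0$, we may give $vw$ the coefficient $1$.

Put $s=v+w$ and $d=v-w$. The complementarity constraint becomes $|d|=s$. Up to a function of $t$ in the cost, the dynamics and the integrand become

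$$
\begin{aligned}
\dot x&=Ax+By+as+bd+c(t),\\
L&=\tfrac12|y|^2+\tfrac12s^2+\tfrac12x^\top Qx+x^\top(\bar as+\bar bd+\bar c(t))+\ell_s(t)s+\ell_d(t)d,
\end{aligned}\tag{2.1}
$$

with $Q$ symmetric. The constant coefficients depend only on the principal part. The functions $c,\bar c,\ell_s,\ell_d$ are analytic, and every choice of them arises from some lower-order terms.

For $z=(x,p)\in\mathbb R^{2n}$, let $\omega(z,z')=x^\top p'-p^\top x'$. Set $Y=(a,\bar a)$, $X=(b,\bar b)$, $g=(c,\bar c)$, and

$$
\mathcal A_0=\begin{pmatrix}A&BB^\top\\Q&-A^\top\end{pmatrix},\qquad
\mathcal Az=\mathcal A_0z+\omega(Y,z)Y,\qquad m_j=\omega(X,\mathcal A^jX).
$$

Since $\omega(\mathcal Az,z')=-\omega(z,\mathcal Az')$, we have $m_j=0$ for even $j$.

**Definition 2.1.** Let $q$ be the least positive integer with $m_{2q-1}\ne0$, and let $\kappa=(-1)^{q-1}m_{2q-1}$. If all $m_j$ vanish, put $q=\infty$ and $\kappa=0$.

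By the Cayley–Hamilton theorem, either $q\le n$ or $q=\infty$. The case $q=1$ is generic, because

$$
m_1=b^\top Qb-2\bar b^\top Ab-|B^\top\bar b|^2-(a^\top\bar b-\bar a^\top b)^2.\tag{2.2}
$$

The inequality $\kappa>0$ is the strict generalized Legendre–Clebsch condition [6, 8] for mixing the two branches.

### 2.2 Relaxation and first-order conditions

A *process* is a solution of the state equation in (2.1) with $L^2$ controls satisfying $|d|\le s$, that is, $v,w\ge0$. It is *pure* if $|d|=s$ a.e. Its switching times are defined by the same three modes, so a process with finitely many switching times is pure.

A *relaxed minimizer* is a process that minimizes $\int L$ among processes with the same endpoints and $L^2$-close controls.

**Lemma 2.1.** *The cost of any process is a limit of costs of pure processes with the same endpoints. Every local minimizer of the OCPEC is a relaxed minimizer.*

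**Proof.** Keep $y$ and $s$, and divide $[t_0,t_1]$ into $k$ equal parts. Lyapunov's convexity theorem gives $d_k$ with $|d_k|=s$ such that $d_k-d$ and $(d_k-d)e^{-At}b$ have zero integral on each part. The endpoints are unchanged, $d_k\rightharpoonup d$, and the states converge uniformly. Hence the costs converge. Moreover, with $0/0=0$,
$$\int|d_k-d|=\int(s-d_kd/s)\to\int(s-d^2/s)\le2\int(s-|d|).$$
Thus a cheaper process $L^2$-close to a pure one yields cheaper pure processes that are $W^{1,1}$-close to it. ∎

For an arc $z=(x,p)$, define
$$\rho=\omega(Y,z)-\ell_s,\qquad\sigma=\omega(X,z)-\ell_d,\qquad\alpha=\rho+\sigma,\qquad\beta=\rho-\sigma.$$
A process is an *extremal* if there is an arc $p$ such that

$$\dot z=\mathcal A_0z+Ys+Xd+g,\tag{2.3}$$

$$y=B^\top p,\qquad0\le v\perp s-\alpha\ge0,\qquad0\le w\perp s-\beta\ge0.\tag{2.4}$$

For a variation $\delta=(\delta y,\delta s,\delta d)$, let $\delta x$ be the resulting change of state, with $\delta x(t_0)=0$. If (2.3) holds, integration by parts gives the exact change of cost:

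$$
\Delta=p(t_1)^\top\delta x(t_1)+\int\big[(y-B^\top p)^\top\delta y+(s-\alpha)\delta v+(s-\beta)\delta w\big]dt+\tfrac12\mathcal Q(\delta),\tag{2.5}
$$

where
$$\mathcal Q(\delta)=\int\big[|\delta y|^2+\delta s^2+\delta x^\top Q\,\delta x+2\delta x^\top(\bar a\,\delta s+\bar b\,\delta d)\big]dt.$$

**Lemma 2.2.** *A relaxed minimizer with $v\not\equiv0$ and $w\not\equiv0$ is an extremal. If $v\equiv0$ or $w\equiv0$, the same holds with the corresponding complementarity relation in (2.4) omitted.*

**Proof.** Freeze whichever of $v,w$ vanishes identically. Let $\mathcal W$ be the space of variations $(\delta y,\delta v,\delta w)=(\gamma_0,\gamma_1v,\gamma_2w)$ with bounded $\gamma_i$. Let $\mathcal R$ be its image under $\delta\mapsto\delta x(t_1)$.

If $\pi\perp\mathcal R$ and $v\not\equiv0$, the analytic function $\pi^\top e^{A(t_1-t)}(a+b)$ vanishes on a set of positive measure, hence everywhere. The same reasoning applies to $w$ and $y$. So $\mathcal R$ contains $\delta x(t_1)$ for every variation of the unfrozen controls.

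Small multiples of elements of $\mathcal W$, of either sign, preserve $v,w\ge0$. The derivative of the cost on $\mathcal W$ therefore vanishes when $\delta x(t_1)=0$, and so equals $\pi^\top\delta x(t_1)$ for some $\pi$. Solve (2.3) with $p(t_1)=\pi$. The integral in (2.5) then vanishes on $\mathcal W$.

Now take any variation preserving $v,w\ge0$, and add an element of $\mathcal W$ that cancels its endpoint. Small positive multiples of the sum are feasible. Hence the integral in (2.5) is nonnegative for the given variation, which yields (2.4). ∎

Along an extremal, $s=\max\{\alpha,\beta,0\}$ is continuous. Also $\sigma\in C^1$, because $\omega(X,X)=0$. Where $s>0$, we have

$$s=\rho+|\sigma|,\qquad d=\theta s,\qquad|\theta|\le1,\qquad\theta=\operatorname{sign}\sigma\ \text{ if }\sigma\ne0.\tag{2.6}$$

In particular, $\sigma$ vanishes at every switching time at which $s>0$.

### 2.3 The second variation

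We use a version of Goh's transformation [6]. Suppose that $\delta$ and $\delta x$ vanish outside an interval $[t',t'']$ of length $h\le1$, with $\delta x(t')=\delta x(t'')=0$. If $\kappa\neq0$, let $\eta^{(q)}=\delta d$ with zero data at $t'$, and put

$$Z=\mathcal A^qX,\qquad\zeta=\sum_{i=0}^{q-1}\eta^{(q-1-i)}\mathcal A^iX.\tag{2.7}$$

If $\kappa=0$, put $\eta=0$ and $Z=0$, and let $\dot\zeta=\mathcal A\zeta+X\delta d$ with $\zeta(t')=0$. In both cases, write $\zeta=(\zeta_x,\zeta_p)$ and $Z=(Z_x,Z_p)$, and set
$$y_0=B^\top\zeta_p,\qquad s_0=\omega(Y,\zeta),\qquad y_1=\delta y-y_0,\qquad s_1=\delta s-s_0.$$

**Lemma 2.3.** *With norms taken on $[t',t'']$,*
$$\big|\mathcal Q(\delta)-\|y_1\|^2-\|s_1\|^2-\kappa\|\eta\|^2\big|\le Ch\big(\|y_1\|^2+\|s_1\|^2+\|\eta\|^2\big).$$

**Proof.** The values of $\zeta$ lie in $\operatorname{span}\{\mathcal A^iX:i<q\}$, on which $\omega$ vanishes. Moreover,
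$$\dot\zeta=\mathcal A\zeta+X\delta d-\eta Z,\qquad\omega(X,\zeta)=0,\qquad\omega(Z,\zeta)=-\kappa\eta.$$
The function $\chi=\delta x-\zeta_x$ solves $\dot\chi=A\chi+By_1+as_1+\eta Z_x$ with $\chi(t')=0$. Hence $|\chi|^2\le Ch(\|y_1\|^2+\|s_1\|^2+\|\eta\|^2)$. Differentiation gives

$$
\begin{aligned}
(\zeta_p^\top\zeta_x)'&=|y_0|^2+s_0^2+\zeta_x^\top Q\zeta_x+2\zeta_x^\top(\bar as_0+\bar b\,\delta d)-\eta(Z_p^\top\zeta_x+Z_x^\top\zeta_p),\\
(\zeta_p^\top\chi)'&=y_0^\top y_1+(s_0+\bar a^\top\zeta_x)s_1+\chi^\top(Q\zeta_x+\bar as_0+\bar b\,\delta d)+\eta(Z_x^\top\zeta_p-Z_p^\top\chi).
\end{aligned}
$$

Subtract the first expression and twice the second from the integrand of $\mathcal Q$. Since $\chi(t'')=-\zeta_x(t'')$, we obtain
$$\mathcal Q(\delta)=\int_{t'}^{t''}\big[|y_1|^2+s_1^2+\kappa\eta^2+\chi^\top(Q\chi+2\bar as_1+2\eta Z_p)\big]dt-(\zeta_p^\top\zeta_x)(t'').$$
On a subspace where $\omega$ vanishes, the quadratic form $\zeta_p^\top\zeta_x$ depends only on $\zeta_x$. The last term is therefore $O(|\chi(t'')|^2)$, and the estimate follows. ∎

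Now let $\kappa<0$, and fix a relaxed minimizer with $v,w\not\equiv0$. Let $I\subseteq(t_0,t_1)$ be an open interval on which $s>0$. Define on $I$
$$\mathcal L\eta=\eta^{(q)}-\theta\sum_{i=0}^{q-1}\omega(Y,\mathcal A^iX)\,\eta^{(q-1-i)},\qquad W(\tau)=\frac{|\dot\sigma(\tau)|}{2s(\tau)}.$$

A *test function* is a function $\eta$ with compact support in $I$ that solves $\mathcal L\eta=0$ away from finitely many switching times $\tau_j$. At these times, $\eta,\dots,\eta^{(q-2)}$ are continuous and $\eta^{(q-1)}$ has jumps $\xi_j$. We call it *unstable* if
$$\sum_jW(\tau_j)\xi_j^2<\tfrac12|\kappa|\,\|\eta\|^2.$$

**Lemma 2.4.** *There is $h_1>0$, depending only on the principal part, such that if $|I|\le h_1$, there are no $n+1$ unstable test functions with disjoint supports.*

**Proof.** Otherwise some nontrivial linear combination $\eta$ of them satisfies $\int e^{-At}Z_x\eta\,dt=0$. It is again unstable. Define $\zeta$ by (2.7), and put $\delta=(B^\top\zeta_p,\omega(Y,\zeta),\eta^{(q)})$. Then $\delta x$ vanishes outside $I$, and $\delta d$ is the sum of $\theta\,\delta s$ and point masses $\xi_j$ at $\tau_j$.

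The form $\mathcal Q$ extends to such measures. Indeed, let $D$ be the primitive of $\delta d$, write $\delta x=bD+\tilde x$, and integrate $\delta x^\top\bar b\,\delta d$ by parts. This exhibits $\mathcal Q$ and $\delta x(t_1)$ as continuous functions of $(\delta y,\delta s,D)\in L^2$ and $D(t_1)$. Mollifying $\eta$ preserves the moment condition, so Lemma 2.3 gives $\mathcal Q(\delta)\le(\kappa+Ch_1)\|\eta\|^2$. For small $h_1$,

$$\mathcal Q(\delta)+\sum_jW(\tau_j)\xi_j^2<0.\tag{2.8}$$

We now realize $\delta$ by processes. Choose small disjoint open intervals $U_j\ni\tau_j$, and then a small $\lambda>0$. If $\xi_j>0$, transfer from $w$ to $v$ a function $\mu_j$ supported in $U_j$, with $0\le\mu_j\le w$ and $\int\mu_j=\lambda\xi_j/2$. This contributes $2\int|\sigma|\mu_j$ to the integral in (2.5). We choose $\mu_j$ as follows.

- If $\sigma\ge0$ on $U_j$, take a multiple of $w\mathbf 1_{U_j}$. This function is nonzero because $\tau_j$ is a switching time. The contribution is zero.
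- Otherwise, some zero of $\sigma$ in $U_j$ is an endpoint of an interval on which $\sigma<0$ and $w=s$. Take $\mu_j=s$ on a subinterval adjacent to that zero.

In both cases the contribution is at most $\frac12\lambda^2(W(\tau_j)\xi_j^2+o(1))$ as $U_j$ shrinks. For $\xi_j<0$, exchange $v$ and $w$. Call the resulting controls $\tilde v,\tilde w$, and consider
$$y+\lambda(\delta y+\gamma_0),\qquad(1+\lambda\,\delta s/s+\lambda\gamma_1)\tilde v,\qquad(1+\lambda\,\delta s/s+\lambda\gamma_2)\tilde w.$$

Here $\gamma$ ranges over a fixed finite-dimensional space of bounded functions that the endpoint map in the proof of Lemma 2.2 sends isomorphically onto $\mathcal R$. Replacing $v,w$ by $\tilde v,\tilde w$ changes that isomorphism by $o(1)$.

Let the $U_j$ shrink and let $\lambda\to0$ sufficiently fast. With $\gamma=0$, the variation divided by $\lambda$ converges to $\delta$ in the sense described above. We can therefore restore the endpoint with $\gamma\to0$. The resulting controls converge in $L^2$ to those of the minimizer. By (2.5), $\limsup2\Delta/\lambda^2$ is at most the left side of (2.8). This contradicts minimality. ∎

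### 2.4 A counting principle

Let $\mathcal V$ be a finite-dimensional space of analytic functions on $[0,T]$. By compactness, there is $D_0\ge1$ such that no nonzero $\psi\in\mathcal V$ has a zero of order greater than $D_0$. By compactness again, $\|\psi\|_{C^{D_0+1}}\le C\max_{i\le D_0}|\psi^{(i)}(\bar t)|$ for all $\bar t$.

Fix $\varepsilon>0$, a base point $\bar t$ and one side of it. Use the distance $t$ from $\bar t$ as the coordinate. We say that $\psi$ is *monomial* on an interval $M$, written $\psi\approx\gamma t^j$, if $0\le j\le D_0$ and
$$|\psi(r)-\gamma r^j|+t\,|\dot\psi(r)-j\gamma r^{j-1}|\le\varepsilon|\gamma|t^j\qquad(0\le r\le t,\ t\in M).$$
The sets $[2^i,2^{i+1})$, $i\in\mathbb Z$, are called *blocks*.

**Lemma 2.5.** *Given $\mathcal V$ and $\varepsilon$, there is $h_2>0$, and for each $K_0$ there is $K$, with the following property. Let $\mathcal S$ be a subset of an interval $I\subseteq[0,T]$ of length at most $h_2$. Suppose that for each $\bar t\in\mathcal S$ and each side of $\bar t$, one can choose at most three functions in $\mathcal V$ so that $\mathcal S\cap M$ meets at most $K_0$ blocks whenever they are all monomial on $M\subseteq I$. Then $\#\mathcal S\le K$.*

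**Proof.** Let $\gamma_0,\dots,\gamma_{D_0}$ be the Taylor coefficients of $\psi$ at $\bar t$. Remove the values of $t$ at which two nonzero terms $|\gamma_i|t^i$ are within a factor $\Lambda$ of each other. These values lie in boundedly many blocks.

On each of the boundedly many remaining intervals, one term dominates the others by the factor $\Lambda$. The Taylor remainder, and $t$ times its derivative, are at most $Ct$ times that term. So $\psi$ is monomial there if $\Lambda$ is large and $h_2$ is small. Consequently, the distances from any $\bar t\in\mathcal S$ to the other points of $\mathcal S$ occupy at most $K_1$ blocks, where $K_1$ depends only on $\mathcal V,\varepsilon,K_0$.

Suppose that a finite set $\mathcal S_0\subseteq\mathcal S$ has more than $5^{K_1}$ points. Divide the convex hull of $\mathcal S_i$ into five equal parts, and let $\mathcal S_{i+1}$ consist of its points in the most populated part. Then $\mathcal S_{K_1}$ has at least two points; let $\bar t$ be one. Each $\mathcal S_i$ has a point whose distance from $\bar t$ lies between $\frac12\operatorname{diam}\mathcal S_i$ and $\operatorname{diam}\mathcal S_i$. These distances occupy $K_1+1$ different blocks, a contradiction. ∎

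## 3 Switching times and existence for the OCPEC

Let $\mathcal V$ be spanned by $\ell_s,\ell_d$, the components of all solutions on $[0,T]$ of

$$\dot z^0=\mathcal A_0z^0+g\qquad\text{and}\qquad\dot{\hat z}=\mathcal A\hat z+g-Y\ell_s,\tag{3.1}$$

and the second derivatives of all these functions. We choose $\varepsilon$ small and then $h\le\varepsilon$ small enough for Lemma 2.5 and, when $\kappa<0$, Lemma 2.4. The constants $C$ do not depend on $\varepsilon$ or $h$.

Reversing time gives a problem of the same type with the same $q$ and $\kappa$. In applying Lemma 2.5, it therefore suffices to treat the right side of a base point. We translate that point to $0$ and solve (3.1) with $z^0(0)=\hat z(0)=z(0)$. The corresponding values of $\alpha,\beta$ and $\rho,\sigma$ are denoted by $\alpha^0,\beta^0$ and $\hat\rho,\hat\sigma$. The set of switching times is denoted by $\mathcal S$.

We begin with direct switches between the two branches. No positive lower bound on $s$ is assumed.

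**Proposition 3.1.** *Consider a relaxed minimizer with $v,w\not\equiv0$. Suppose that $\kappa<0$, or that $q=1$ and the minimizer is pure. Then every open interval $I$ of length at most $h$ on which $s>0$ contains at most $K$ switching times. The constants $h$ and $K$ depend only on the principal part and the lower-order terms.*

**Proof.** We apply Lemma 2.5 with the functions $\hat\rho,\hat\sigma,\hat\sigma''$. Let all three be monomial on $M$, with $\hat\rho\approx\gamma t^k$ and $\hat\sigma\approx\hat\gamma t^j$. Put $N=2q+k$, and let $J$ be the convex hull of $\mathcal S\cap M$, which we may assume nonempty.

*Step 1: the sizes of $s$ and $\sigma$.* By (2.3) and (2.6),
$$z(t)-\hat z(t)=\int_0^te^{\mathcal A(t-r)}\big(Xd(r)+Y|\sigma(r)|\big)dr.$$
Hence

$$\sigma(t)=\hat\sigma(t)+\int_0^t\Phi(t-r)d(r)\,dr+\int_0^t\Phi_1(t-r)|\sigma(r)|\,dr,\tag{3.2}$$

where $\Phi_1(t)=\omega(X,e^{\mathcal At}Y)$ and
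$$\Phi(t)=\omega(X,e^{\mathcal At}X)=m_{2q-1}\frac{t^{2q-1}}{(2q-1)!}+O(t^{2q}).$$
Writing $\|\cdot\|_t$ for the supremum norm on $[0,t]$, we get
$$\|\sigma-\hat\sigma\|_t\le C(t^{2q}\|s\|_t+t\|\sigma\|_t),\qquad\|s-\hat\rho\|_t\le C(t\|s\|_t+\|\sigma\|_t).$$

For small $h$, these imply $\|\sigma-\hat\sigma\|_t\le C(|\gamma|t^N+|\hat\gamma|t^{j+1})$ on $M$. At a switching time, $\sigma(t)=0$, so $|\hat\gamma|t^j\le C|\gamma|t^N$. Both sides are monomials, so this inequality holds throughout $J$. Substituting back and using $s>0$, we find that $\gamma>0$ and, for $t\in J$,

$$|\hat\gamma|t^j+\|\sigma\|_t\le C\gamma t^N,\qquad|s(r)-\gamma r^k|\le C\varepsilon\gamma t^k\quad(0\le r\le t).\tag{3.3}$$

*Step 2: the case $q=1$, $\kappa>0$.* The function $\sigma_1=\dot\sigma-\Phi_1(0)|\sigma|$ is absolutely continuous. By (3.2) and (3.3),
$$\dot\sigma_1=\hat\sigma''+\kappa\gamma t^k(\theta+O(\varepsilon))\quad\text{a.e. on }J.$$
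The function $\hat\sigma''$ has constant sign on $M$. Suppose that it is nonnegative; the other case is symmetric. Then $\dot\sigma_1>0$ a.e. on $J\cap\{\theta=1\}$.

There is no interval between two zeros in $J$ on which $\sigma>0$, since $\sigma_1$ would be nonnegative at its left end and nonpositive at its right end. On $\{\sigma=0\}$ we have $\sigma_1=\dot\sigma_1=0$ a.e. Purity now gives $\theta=-1$ a.e. on $J$. Thus $\#(\mathcal S\cap M)\le2$, which settles this case. From now on, $\kappa<0$.

*Step 3: an upper bound for $W$.* Let $\tau^-,\tau,\tau^+\in\mathcal S\cap M$ satisfy $\tau^-\le\varepsilon\tau$ and $\tau\le\varepsilon\tau^+$. Apply (3.3) at $\tau^-$ if $j<N$, and at $\tau^+$ if $j>N$. In all cases, $|(j-N)\hat\gamma|\tau^j\le C\varepsilon\gamma\tau^N$. Hence
$$|\tau\hat\sigma'(\tau)-N\hat\sigma(\tau)|\le C\varepsilon\gamma\tau^N.$$

Since $\sigma(\tau)=0$, we may compute $\tau\dot\sigma(\tau)$ as $\tau\dot\sigma(\tau)-N\sigma(\tau)$. Put $P(r)=r^{k+1}(1-r)^{2q-1}$, so that
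$$P'(r)=r^k\big[N(1-r)^{2q-1}-(2q-1)(1-r)^{2q-2}\big].$$
Then (3.2) and (3.3) give
$$\tau\dot\sigma(\tau)=-\frac{m_{2q-1}\,\gamma\tau^N}{(2q-1)!}\int_0^1\theta(\tau r)P'(r)\,dr+O(\varepsilon\gamma\tau^N).$$
The function $P$ is unimodal and $0\le P(r)\le r(1-r)$, so $\int_0^1|P'|\le\frac12$. Therefore

$$W(\tau)\le\Big(\frac14+C\varepsilon\Big)\frac{|\kappa|\,\tau^{2q-1}}{(2q-1)!}.\tag{3.4}$$

*Step 4: an unstable test function.* Let $\tau_0<\dots<\tau_{q+2}$ be points of $\mathcal S\cap M$ with $\tau_i\le\varepsilon\tau_{i+1}$. Then (3.4) holds at $\tau_1,\dots,\tau_{q+1}$. Put $\tau=\tau_{q+1}$.

Let $\eta_l$ solve $\mathcal L\eta_l=0$, with $\eta_l^{(q-1)}(\tau_l)=1$ and all lower derivatives zero at $\tau_l$. The coefficients of $\mathcal L$ are bounded by $C$, so
$$\eta_l^{(q-1-i)}(t)=\frac{(t-\tau_l)^i}{i!}(1+O(h)),\qquad0\le i<q.$$
Set $\eta=-\sum_{l=1}^{q+1}\xi_l\eta_l\mathbf 1_{[0,\tau_l)}$, with $\xi_{q+1}=1$. This is a test function supported in $[\tau_1,\tau]$ provided its derivatives of order less than $q$ vanish at $0$. Those conditions have the form
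$$\sum_{l=1}^{q+1}\xi_l\,\tau_l^i\,(1+O(h))=0,\qquad0\le i<q.$$

In each $q\times q$ minor of this system, every off-diagonal term of the determinant expansion is $O(\varepsilon)$ times the diagonal product. By Cramer's rule, the system is solvable and
$$|\xi_l|\le C\prod_{i=l}^q(\tau_{i+1}/\tau_i)^{i-1}\le C(\tau/\tau_l)^{q-1}.$$
Thus $W(\tau_l)\xi_l^2\le C\tau_l\tau^{2q-2}\le C\varepsilon\tau^{2q-1}$ for $l\le q$. On the other hand,
$$\|\eta\|^2\ge\int_{\tau_q}^\tau\eta_{q+1}^2\ge\frac{(1-C\varepsilon)\tau^{2q-1}}{(2q-1)\,((q-1)!)^2}\ge\frac{(1-C\varepsilon)\tau^{2q-1}}{(2q-1)!}.$$
Together with (3.4), this gives $\sum_lW(\tau_l)\xi_l^2\le(\frac14+C\varepsilon)|\kappa|\,\|\eta\|^2$. So $\eta$ is unstable for small $\varepsilon$.

If $\mathcal S\cap M$ met more than a certain number of blocks, depending only on $n,q,\varepsilon$, it would contain $(n+1)(q+3)$ points with consecutive ratios at most $\varepsilon$. These would give $n+1$ unstable test functions with disjoint supports, contrary to Lemma 2.4. Lemma 2.5 completes the proof. ∎

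We next allow the minimizer to enter the degenerate mode.

**Proposition 3.2.** *If $\kappa<0$, every relaxed minimizer has at most $K$ switching times and is therefore pure. If $q=1$, the same bound holds for every pure relaxed minimizer. Here $K$ depends only on the principal part, $T$ and the lower-order terms. For constant lower-order terms, $K\le C(1+T)$ with $C$ independent of $T$.*

**Proof.** It suffices to treat open intervals of length at most $h$.

First suppose that $w=0$ and $v=\max\{\alpha,0\}$ on such an interval. Switching times are then zeros of $\alpha$. From any base point, Gronwall's inequality gives $\|\alpha-\alpha^0\|_t\le Ct\|\alpha^0\|_t$. On an interval where $\alpha^0$ is monomial, $\alpha$ therefore has no zero or vanishes identically. Lemma 2.5 gives the bound. The case $v=0$, $w=\max\{\beta,0\}$ is symmetric. By Lemma 2.2, this covers all minimizers with $v\equiv0$ or $w\equiv0$.

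For the other minimizers, $s=\max\{\alpha,\beta,0\}$. Gronwall's inequality gives
$$\|z-z^0\|_t\le Ct(\|\alpha^0\|_t+\|\beta^0\|_t).$$
Let $\alpha^0\approx\gamma_1t^{k_1}$ and $\beta^0\approx\gamma_2t^{k_2}$ on $M$. After splitting $M$ at one point, we may assume by symmetry that $|\gamma_1|t^{k_1}\ge|\gamma_2|t^{k_2}$ on $M$.

- If $\gamma_1=0$, then $s=0$ on $M$.
- If $\gamma_1<0$, then $\alpha<0$. Hence $v=0$ and $w=\max\{\beta,0\}$, and the preceding case applies.
- If $\gamma_1>0$, then $s\ge\alpha>0$, and Proposition 3.1 applies.

Thus $\#(\mathcal S\cap M)$ is uniformly bounded, and Lemma 2.5 applies again. For constant lower-order terms, $\mathcal V$ is translation invariant. Then $h$ and the bound on each short interval do not depend on $T$. ∎

For the converse statements we use the constant lower-order terms

$$g=-Y,\qquad\ell_s=-1,\qquad\ell_d=0.\tag{3.5}$$

**Theorem 3.1.** *For a principal part satisfying Assumption 1.1, the following are equivalent.*

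(a) *$\kappa<0$ or $q=1$.*

(b) *For every $T>0$ and all analytic lower-order terms on $[0,T]$, there is $K$ such that every local minimizer has at most $K$ switching times, whatever $[t_0,t_1]\subseteq[0,T]$, $f$ and $E$ may be.*

*Under (a), local minimizers are piecewise analytic, and $K\le C(1+T)$ for constant lower-order terms.*

**Proof.** Lemma 2.1 and Proposition 3.2 give (a)⇒(b) and the estimate on $K$. Within each mode, (2.3) is a linear equation with analytic forcing, which gives piecewise analyticity.

Suppose that (a) fails, so that $\kappa\ge0$, and use (3.5). By Lemma 2.3, $\mathcal Q\ge0$ for variations with fixed endpoints on short intervals. By (2.5), every pure extremal on such an interval is a global minimizer for its own endpoints. Pure extremals with $s>0$ are the solutions of

$$\dot z=\mathcal Az+Y|\sigma|+X\theta s,\qquad\sigma=\omega(X,z),\qquad s=1+\omega(Y,z)+|\sigma|,\tag{3.6}$$

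with $\theta=\pm1$ and $\theta\sigma\ge0$. It remains to find solutions with many switches on short intervals.

If $\kappa=0$, choose any $\theta=\pm1$ with infinitely many jumps accumulating at $0$. Solve $\dot z=\mathcal Az+X\theta(1+\omega(Y,z))$ with $z(0)=0$. Then $\sigma\equiv0$, so (3.6) holds, and $s>0$ near $0$.

Now let $\kappa>0$ and $q\ge2$. We first construct a self-similar solution, of the type familiar from Fuller's problem [16], of

$$\psi^{(2q)}=(-1)^{q-1}\kappa\operatorname{sign}\psi.\tag{3.7}$$

Let $e_0(r)=\operatorname{sign}\sin\pi r$. For $\mu\ge0$, let $e_i$ be the unique solution of
$$e_i'+i\mu e_i=e_{i-1},\qquad e_i(r+1)=-e_i(r).$$
We claim that $\operatorname{sign}e_i(r)=e_0(r-\nu_i)$, where $\nu_0=0$ and $\nu_i\in(\nu_{i-1},\nu_{i-1}+1)$. Inductively, $\exp(i\mu r)e_i(r)$ has positive derivative on that interval and opposite signs at its ends. So it has exactly one zero $\nu_i$ there. This zero is simple and depends continuously on $\mu$.

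At $\mu=0$, symmetry gives $\nu_i=i/2$. As $\mu\to\infty$, the function $i!\,\mu^ie_i$ is the convolution of $e_0$ with an approximate identity, so $\nu_i\to0$ by induction. Since $q\ge2$, some $\mu>0$ gives $\nu_{2q}=q-1$. Then
$$\psi(t)=\kappa(\mu t)^{2q}e_{2q}(\mu^{-1}\log t)$$
solves (3.7) on $(0,\infty)$. It has infinitely many zeros, all simple. Restrict and translate it to an interval $[0,t_*]$ containing as many zeros as we wish, none at the ends.

The functionals $z\mapsto\omega(X,\mathcal A^iz)$, $0\le i<2q$, are linearly independent, because the matrix $(m_{i+j})_{0\le i,j<2q}$ is nonsingular. For small $\lambda>0$, put
$$\psi_i(t)=\lambda^{i-2q}\,\omega(X,\mathcal A^iz(\lambda t)),$$
and choose $z(0)=O(\lambda)$ so that $\psi_i(0)=\psi^{(i)}(0)$. Solve (3.6) starting with $\theta=\operatorname{sign}\psi(0)$, and reverse $\theta$ at each zero of $\sigma$. For times of order $\lambda$, we have $z=O(\lambda)$ and $s=1+O(\lambda)$. Thus
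$$\dot\psi_i=\psi_{i+1}+O(\lambda)\psi_0\quad(i<2q-1),\qquad\dot\psi_{2q-1}=(-1)^{q-1}\kappa\theta+O(\lambda).$$
Arc by arc, $\psi_i\to\psi^{(i)}$ uniformly and $\psi_0\to\psi$ in $C^1$. Each simple zero of $\psi$ therefore produces a switch in $[0,\lambda t_*]$. So (b) fails. ∎

**Remark 3.1.** If $\kappa<0$, the periodic function $|\kappa|e_{2q}$ with $\mu=0$ solves (3.7). The same construction then gives pure extremals with arbitrarily many switches on arbitrarily short intervals. Hence the bound in Theorem 3.1 does not follow from the first-order conditions (2.3)–(2.4).

We turn to existence. A minimizing sequence is called *bounded* if $(x(t_0),u)$ is bounded in $\mathbb R^n\times L^2$ along it.

**Theorem 3.2.** *Let Assumption 1.1 hold.*

(a) *If $\kappa\le0$, every instance of the OCPEC with a bounded minimizing sequence has a global minimizer.*

(b) *If $\kappa>0$, there are constant lower-order terms with the following property. On every sufficiently short interval, the problem with $x(t_0)=x(t_1)=0$ is feasible, all its minimizing sequences are bounded, and it has no local minimizer.*

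**Proof.** (a) Pass to a subsequence along which the controls converge weakly and the states uniformly. The cost in (2.1) is convex in $(y,s)$ and affine in $d$, so it is lower semicontinuous along this subsequence. By Lemma 2.1, the limit is optimal among all processes satisfying the endpoint constraint. If $\kappa<0$, it is pure by Proposition 3.2.

Let $\kappa=0$. We may assume $v,w\not\equiv0$, so the limit is an extremal. Let $I$ be a compact interval on which $s>0$. For $\delta d\in L^2(I)$, solve $\dot\zeta=\mathcal A\zeta+X\delta d$ from zero. Set $\delta y=B^\top\zeta_p$ and $\delta s=\omega(Y,\zeta)$, so that $\delta x=\zeta_x$. Let $\mathcal K$ consist of those $\delta d$ for which $\zeta$ vanishes at the right end of $I$ and the new controls satisfy
$$\tilde v,\tilde w\ge0,\qquad(s-\alpha)\tilde v=(s-\beta)\tilde w=0.$$

By (2.5) and Lemma 2.3, these variations preserve the cost. The set $\mathcal K$ is closed and convex and contains $0$. Since $|\delta d|\le2s+C|\zeta|$, Gronwall's inequality bounds $\mathcal K$ in $L^\infty$, independently of $I$. By the Krein–Milman theorem, it has an extreme point.

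We claim that the corresponding process is pure on $I$. Otherwise there is a compact interval $I'\subseteq I$ on which $\tilde s>0$, containing a set $\Omega$ of positive measure on which $\tilde v$ and $\tilde w$ are bounded away from zero. For bounded $\xi$ supported in $\Omega$, solve from zero on $I'$ the linear system
$$\dot\zeta^1=\mathcal A\zeta^1+X\delta d^1,\qquad\delta d^1=(\tilde d/\tilde s)\,\omega(Y,\zeta^1)+\xi.$$
Some $\xi\ne0$ makes $\zeta^1$ vanish at the right end of $I'$, and then $\delta d^1\ne0$. The induced changes in $\tilde v$ and $\tilde w$ are bounded by constant multiples of $\tilde v$ and $\tilde w$. So small multiples of $\delta d^1$ of either sign can be added without leaving $\mathcal K$. This contradicts extremality.

Cover $\{s>0\}$, up to a null set, by countably many nonoverlapping intervals $I$ of this kind, and modify the process on each. The modifications of state and control are uniformly bounded and confined to their intervals. The result is a pure process with the same endpoints and cost.

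(b) Use (3.5). Then $z=0$, $y=0$, $s=1$, $d=0$ is an extremal, and Lemma 2.1 shows that the OCPEC is feasible. On short intervals, Lemma 2.3 gives
$$\mathcal Q(\delta)\ge\tfrac12\min\{1,\kappa\}\big(\|y_1\|^2+\|s_1\|^2+\|\eta\|^2\big)$$
for variations with fixed endpoints. The relaxed problem is therefore strictly convex, and this extremal is its only relaxed minimizer. It is not pure, so Lemma 2.1 excludes local minimizers of the OCPEC.

Along a minimizing sequence, the same inequality and (2.5) bound $y_1,s_1,\eta$ in $L^2$. From $|\delta d|=1+\delta s$ we get $\|\eta^{(q)}\|\le C+\|s_1\|+C\|\eta\|_{H^{q-1}}$. Interpolation then bounds $\eta$ in $H^q$, and hence bounds the controls. ∎

## 4 A scalar example

For a parameter $\gamma\in\mathbb R$, consider the principal part

$$\min\ \frac12\int_{t_0}^{t_1}(x^2+u^2)\,dt\qquad\text{s.t.}\qquad\dot x=u+v,\qquad0\le v\perp\gamma x+u+v\ge0.$$

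The complementarity condition determines $v$ uniquely, and the dynamics are $\dot x=\max\{u,-\gamma x\}$. Assumption 1.1 holds with control $(u,v)$. Taking $w=\gamma x+u+v$ gives
$$\dot x=-\gamma x+\tfrac12s-\tfrac12d,\qquad L=\tfrac12s^2+\tfrac12(1+\gamma^2)x^2+\gamma xd.$$
Since $n=1$, formula (2.2) gives $\kappa=\frac14-\gamma^2$. Theorems 3.1 and 3.2 yield three regimes.

- If $|\gamma|>\frac12$, a bounded minimizing sequence guarantees a minimizer, for any analytic lower-order terms. The number of switches is uniformly bounded.
- If $|\gamma|=\frac12$, the existence statement remains true. For suitable data, some minimizers switch infinitely often.
- If $|\gamma|<\frac12$, local minimizers obey a uniform bound on the number of switches. For suitable data, none exists.

Finally, every order occurs with either sign. The problem with $x^{(q)}=v-w$, $0\le v\perp w\ge0$ and $F=\frac12(v^2+w^2)\pm\frac12x^2$ has order $q$ and $\kappa=\pm1$.

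## References

1. A. A. Agrachev and R. V. Gamkrelidze, *Symplectic geometry for optimal control*, in Nonlinear Controllability and Optimal Control, Dekker, 1990.
2. A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, arXiv:2607.10434.
3. A. A. Agrachev and M. Sigalotti, *On the local structure of optimal trajectories in $\mathbb R^3$*, SIAM J. Control Optim. 42 (2003).
4. F. Boarotto and M. Sigalotti, *Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities*, Ann. Inst. H. Poincaré Anal. Non Linéaire 36 (2019).
5. A. Cellina and G. Colombo, *On a classical problem of the calculus of variations without convexity assumptions*, Ann. Inst. H. Poincaré Anal. Non Linéaire 7 (1990).
6. B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control 4 (1966).
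7. L. Guo and J. J. Ye, *Necessary optimality conditions for optimal control problems with equilibrium constraints*, SIAM J. Control Optim. 54 (2016); arXiv:1605.00158.
8. A. J. Krener, *The high order maximal principle and its application to singular extremals*, SIAM J. Control Optim. 15 (1977).
9. B. S. Mordukhovich, *Existence of optimum controls*, J. Soviet Math. 7 (1977).
10. L. W. Neustadt, *The existence of optimal controls in the absence of convexity conditions*, J. Math. Anal. Appl. 7 (1963).
11. J. Shen, *Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems*, SIAM J. Optim. 24 (2014).
12. J. Shen and J.-S. Pang, *Linear complementarity systems: Zeno states*, SIAM J. Control Optim. 44 (2005).
13. H. J. Sussmann, *A bang-bang theorem with bounds on the number of switchings*, SIAM J. Control Optim. 17 (1979).
14. L. Q. Thuan and M. K. Camlibel, *On the existence, uniqueness and nature of Carathéodory and Filippov solutions for bimodal piecewise affine dynamical systems*, arXiv:1204.4874.
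15. A. Vieira, B. Brogliato and C. Prieur, *Quadratic optimal control of linear complementarity systems: first-order necessary conditions and numerical analysis*, IEEE Trans. Automat. Control 65 (2020).
16. M. I. Zelikin and V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.
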